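# On the Price of Sparsity in Kernel-Based Greedy Regression

Claude

*Autonomous unpublished manuscript*

A greedy rule and a randomized rule are presented for selecting the centers of a sparse kernel expansion from the sample. Their errors are compared with the true bias and variance of kernel ridge regression, for every kernel, every distribution with bounded outputs, and every regularization parameter, including zero. The randomized rule loses only absolute constants and the greedy rule loses one logarithm, while the number of centers is proportional to the sample size $n$ times the variance. In particular, whenever kernel interpolation of noisy data is consistent in mean square, so is a least squares fit with $o(n)$ centers. Lower bounds show that neither the number of centers nor the variance term can be reduced in order.

## 1. Introduction

Most kernel methods for regression return an expansion $\sum_{i=1}^n\alpha_iK(x_i,\cdot)$. The cost of storing and evaluating it is set by the number of its centers, the points $x_i$ with $\alpha_i\ne0$. Greedy methods [1–3] keep this number small by adding one center at a time. Wang, Wei, and Pan [4] proposed such a method as a sparse alternative to regularization, with the aim of an error analysis free of conditions on the input distribution. Their rate is stated for at least $n$ greedy steps, so it does not certify sparsity. The question behind their paper remains: how many centers are needed to predict as well as the regularized method?

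The best answers we know concern the Nyström method. For a fixed design, Bach [5] matched the in-sample error of kernel ridge regression on every instance. Leverage score sampling [6, 7] does this with a number of centers proportional, up to a logarithm, to the effective dimension $\operatorname{tr}\mathbf K(\mathbf K+\lambda I)^{-1}$, where $\mathbf K$ is the kernel matrix. Determinantal sampling is studied in [8]. For a random design, Rudi, Camoriano, and Rosasco [9] recovered the minimax rates under source and capacity conditions. These results do not compare the actual out-of-sample errors of the two methods on a given problem. They also give no compression at $\lambda=0$, where the effective dimension is $n$, although interpolation can generalize well [10, 11].

In this paper we make that comparison, with no capacity or smoothness condition. The number of centers is governed by the out-of-sample variance of kernel ridge regression.

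We first fix the setting. Let $\mathcal X\subset\mathbb R^d$ be compact, let $K$ be a Mercer kernel on $\mathcal X$ with reproducing kernel Hilbert space $\mathcal H_K$, and put $K_x=K(x,\cdot)$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$, $n\ge2$, consists of independent draws from a distribution $\rho$ on $\mathcal X\times[-M,M]$. Write $f_\rho(x)=E(y\mid x)$ and

$$\mathcal E(f)=\int(f(x)-y)^2d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2. \tag{1.1}$$

The excess error $\mathcal E(f)-\mathcal E(f_\rho)$ equals $\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the $L^2$ norm of the marginal $\rho_{\mathcal X}$.

Fix $\lambda\ge0$. If $\lambda=0$, we assume that the kernel matrix of $n+1$ sample points is almost surely invertible. Kernel ridge regression is

$$f_{\mathbf z,\lambda}=\sum_{i=1}^ny_iw_i,\qquad w_i=\sum_{j=1}^nG_{ij}K_{x_j},\qquad G=(\mathbf K+\lambda I)^{-1}. \tag{1.2}$$

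For $\lambda=0$ it is the kernel interpolant. With $\Gamma=\operatorname{diag}(G_{11},\dots,G_{nn})$ and the Frobenius norm $\|\cdot\|_F$, set

$$S=I-\Gamma^{-1}G,\qquad A=G^{-1}\Gamma-I,\qquad s=\|S\|_F^2. \tag{1.3}$$

Off the diagonal, the $i$th column of $A$ lists the values of $G_{ii}K_{x_i}$ on the sample. These columns will be our dictionary.

**Definition 1.1.** The projection operator is $\pi(f)=\max\{-M,\min\{M,f\}\}$. For $J\subset\{1,\dots,n\}$, let $V_J=\operatorname{span}\{K_{x_i}:i\in J\}$ and

$$f_J=\arg\min_{g\in V_J}\sum_{j\notin J}(g(x_j)-y_j)^2, \tag{1.4}$$

taking the coefficient vector of least Euclidean norm. The centers themselves are left out of the fit.

**Definition 1.2.** Let $T$ be a linear map from $\mathbb R^n$ to a Hilbert space. Denote by $\Delta_T(J)$ the Gram determinant of the columns of $T$ indexed by $J$, with $\Delta_T(\emptyset)=1$, and by $d_T(v,J)$ the distance from $v$ to their span. For $\beta>0$, the determinantal distribution on index sets is

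$$P_{T,\beta}(J)=\frac{\beta^{|J|}\Delta_T(J)}{\det(I+\beta T^*T)}. \tag{1.5}$$

The *greedy algorithm* has a stopping time $t$. Put $t'=\min\{t,\operatorname{rank}A\}$, $\mathbf y=(y_i)_{i=1}^n$, and $\mathcal E_{\mathbf z}(J)=d_A(\mathbf y,J)^2/n$. A partial selection is scored by the average error of its completions:

$$\Phi(J)=\frac{\sum_{L\supset J,\,|L|=t'}\Delta_A(L)\,\mathcal E_{\mathbf z}(L)}{\sum_{L\supset J,\,|L|=t'}\Delta_A(L)}, \tag{1.6}$$

with $\Phi(J)=\infty$ if the denominator vanishes. Starting from $J_0=\emptyset$, let

$$i_\tau\in\arg\min_{i\notin J_{\tau-1}}\Phi(J_{\tau-1}\cup\{i\}),\qquad J_\tau=J_{\tau-1}\cup\{i_\tau\},\qquad \tau=1,\dots,t'. \tag{1.7}$$

The output is $\hat f^t=f_{\hat J}$ with $\hat J=J_{t'}$. The *randomized algorithm* draws $\tilde J$ from $P_{A,\beta}$, without using the outputs, and returns $\tilde f_\beta=f_{\tilde J}$.

Both algorithms take polynomially many operations. For sampling from (1.5), see [12]. For (1.6), let $Q$ project onto the orthogonal complement of the columns in $J$, and put $W=QAA^TQ$, $r=Q\mathbf y$, and $k=t'-|J|$. Then $n\Phi(J)=[e_{k+1}(W+rr^T)-e_{k+1}(W)]/e_k(W)$, where $e_k$ is the $k$th elementary symmetric function of the eigenvalues.

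Several ingredients are borrowed. Volume sampling is due to [13], its derandomization by conditional averages to [14], and its oversampled form to [15]. The link between (1.5) and ridge regularization appears in [8, 16]. Leaving the centers out of the fit is the device of sample compression [17]. What is new here is the dictionary $A$, whose complexity is controlled by the out-of-sample variance, and the stability of $P_{A,\beta}$ under deletion of a sample point.

## 2. Main Results

Define the data-free quantities

$$\mathcal B_n=E\Big\|\sum_{i=1}^nf_\rho(x_i)w_i-f_\rho\Big\|_\rho^2,\qquad \mathcal V_n=E\sum_{i=1}^n\|w_i\|_\rho^2,\qquad \mathcal R_n=E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2. \tag{2.1}$$

They are the squared bias of (1.2), its variance under unit noise, and its expected excess error. When the index $n$ changes, $\lambda$ is kept fixed. If $\operatorname{Var}(y\mid x)\ge\sigma^2$, then

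$$\mathcal B_n+\sigma^2\mathcal V_n\le\mathcal R_n\le\mathcal B_n+M^2\mathcal V_n. \tag{2.2}$$

Let $\mathbf f=(f_\rho(x_i))_{i=1}^n$, $u=(I-S)\mathbf f$, and $b=\|u\|^2/n$. The rows of $S$ are leave-one-out weights, and Lemma 3.1 will give

$$Eb=\mathcal B_{n-1},\qquad Es=n\mathcal V_{n-1}. \tag{2.3}$$

We split the excess error of the greedy algorithm as

$$\begin{aligned}\|\pi(\hat f^t)-f_\rho\|_\rho^2={}&\Big\{\|\pi(\hat f^t)-f_\rho\|_\rho^2-\mathcal E_{\mathbf z}(\hat J)+\mathcal E_{\mathbf z}(f_\rho)\Big\}\\&+\Big\{\mathcal E_{\mathbf z}(\hat J)-\tfrac1n\|\mathbf y-S\mathbf f\|^2\Big\}+\Big\{\tfrac1n\|\mathbf y-S\mathbf f\|^2-\mathcal E_{\mathbf z}(f_\rho)\Big\}.\end{aligned} \tag{2.4}$$

As in [4], we call these the sample, hypothesis, and approximation errors.

It matters that the comparator $S\mathbf f$ lies in the span of the dictionary. In [4, Proposition 3.5] the comparator belongs to a data-free convex hull, and that estimate fails in general. Take $K(x,x')=xx'$ on $[0,1]$, coefficient budget one, and all samples equal to $(1/2,1/2)$. Then $K_1$ has error zero, whereas every iterate in [4] has error at least $1/16$. We use no estimate from [4].

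**Theorem 2.1.** *There is an absolute constant $C$ with the following property. For any $0<\varepsilon\le1$ and $0<\delta<1$, with confidence $1-\delta$, every integer $t>2s$ satisfies*

$$\|\pi(\hat f^t)-f_\rho\|_\rho^2\le(1+\varepsilon)\frac{t}{t-2s}\,b+\frac{CM^2}{\varepsilon n}\Big(t\log(2n)+\log\frac2\delta\Big). \tag{2.5}$$

The number $s$ is computed from the inputs, so we may choose $t=\lfloor4s\rfloor+1$. By (2.3), the algorithm then uses at most $4n\mathcal V_{n-1}+1$ centers on average. Its expected excess error is at most $4\mathcal B_{n-1}+C'M^2(\mathcal V_{n-1}+1/n)\log(2n)$, with $C'$ absolute. Our principal result is that randomization removes the logarithm.

**Theorem 2.2.** *For every $\beta>0$,*

$$E\|\pi(\tilde f_\beta)-f_\rho\|_\rho^2\le\Big(1+\frac1\beta\Big)\mathcal B_n+22(1+\beta)M^2\mathcal V_n, \tag{2.6}$$

$$E|\tilde J|\le(1+\beta)\min\{n\mathcal V_{n-1},\ 5(n+1)\mathcal V_n\}. \tag{2.7}$$

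In particular, if $\operatorname{Var}(y\mid x)\ge\sigma^2>0$, the choice $\beta=1$ gives

$$E\|\pi(\tilde f_1)-f_\rho\|_\rho^2\le\frac{44M^2}{\sigma^2}\mathcal R_n,\qquad \frac{E|\tilde J|}{n+1}\le\frac{10}{\sigma^2}\mathcal R_n. \tag{2.8}$$

Thus every mean square rate for kernel ridge regression or kernel interpolation is also attained by a sparse expansion learned from the same sample. The fraction of the sample retained as centers decays at that same rate. The kernel, the dimension, the distribution, and $\lambda$ may all vary with $n$.

If the marginal distribution is known, the whole error can be preserved almost exactly, without the operator $\pi$.

**Theorem 2.3.** *Define $T:\mathbb R^n\to L^2(\rho_{\mathcal X})$ by $Tc=\sqrt n\sum_ic_iG_{ii}K_{x_i}$. Draw $J$ from $P_{T,\beta}$, and let $\Pi_J$ be the orthogonal projection of $L^2(\rho_{\mathcal X})$ onto $V_J$. Then*

$$\big(E\|\Pi_Jf_{\mathbf z,\lambda}-f_\rho\|_\rho^2\big)^{1/2}\le\mathcal R_n^{1/2}+\Big(\frac{\mathcal B_{n-1}}\beta\Big)^{1/2},\qquad E|J|\le n(\beta\mathcal V_n+\mathcal V_{n-1}). \tag{2.9}$$

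The next result shows that order $n\mathcal V_n$ centers can be necessary. It also shows that a loss of order $M^2\mathcal V_n$ is unavoidable when the marginal is unknown.

**Proposition 2.4.** *Let $n\ge128$ and $1\le k\le n/2$ be integers, and let $K(x,x')=\mathbf 1_{x=x'}$ on a sufficiently large finite set.*

*(a) There is a distribution for which $\mathcal B_n\le M^2k/n$ and $\mathcal V_n\le2k/n$ for all small $\lambda>0$, while every expansion with at most $k/2$ centers has excess error at least $M^2/2$.*

*(b) For every algorithm that uses at most $n/80$ centers on average, there is a distribution for which, for all small $\lambda>0$, $\mathcal V_n\le2k/n$ and the expected excess error of the algorithm is at least $\mathcal R_n+M^2k/(5n)$.*

*Both statements also hold if $\pi$ is applied to the expansion.*

The usual Nyström estimator minimizes $\mathcal E_{\mathbf z}(g)+\mu\|g\|_K^2$ over $V_J$. The case $\mu=0$ covers the orthogonal greedy algorithm. No choice of centers makes these estimators satisfy Theorem 2.2.

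**Proposition 2.5.** *Let $1/2\le\theta<1$, $0<\lambda\le1$, $K(x,x')=n^{-\theta}+\mathbf 1_{x=x'}$, and $y\equiv M$, and let $\rho_{\mathcal X}$ be uniform on $N$ points. In the limit $N\to\infty$, the estimator $\pi(\tilde f_1)$ has expected excess error at most $52M^2n^{2\theta-2}$ and at most two centers on average. Every Nyström estimator with $m$ centers and $\mu\ge0$ has excess error at least $M^2(1+2mn^{1-2\theta})^{-2}$, so it needs order $n^\theta$ centers to reach the same order of error.*

Finally, we return to the assumptions of [4]. Let $\mathcal N_2(\eta)$ be the supremum, over all finite samples, of the empirical $\ell_2$ covering numbers of the unit ball of $\mathcal H_K$. Put $\kappa^2=\sup_xK(x,x)>0$.

**Corollary 2.6.** *Suppose that, for some $0<p<2$ and $0<a\le1$ and all $\eta,\mu>0$,*

$$\log\mathcal N_2(\eta)\le c\eta^{-p},\qquad \inf_{g\in\mathcal H_K}\{\|g-f_\rho\|_\rho^2+\mu\|g\|_K^2\}\le c\mu^a. \tag{2.10}$$

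*Put $q=\max\{1,a+p/2\}$ and $\lambda=\kappa^2n^{1-1/q}$. Then*

$$E\|\pi(\tilde f_1)-f_\rho\|_\rho^2=O(n^{-a/q}),\qquad E|\tilde J|=O(n^{p/(2q)}). \tag{2.11}$$

For $f_\rho\in\mathcal H_K$, this is the rate $n^{-2/(2+p)}$ announced in [4], now with $O(n^{p/(2+p)})$ centers. The approximation condition with exponent $\gamma$ in [4, Corollary 2.5] gives $a=\gamma/(\gamma+2)$. The rate exponent stated there tends to zero as $p\to0$, whereas $a/q$ tends to $a$.

Two limitations should be noted. Our algorithms compute $G$, so they reduce the size of the predictor but not the cost of training. We also do not know whether a deterministic rule can avoid the logarithm in (2.5).

## 3. Proofs of Theorems 2.1–2.3

We begin with the algebra of (1.3). A superscript $(j)$ marks an object computed from the sample with its $j$th point removed. The leave-one-out formula in (ii) is classical [18].

**Lemma 3.1.** *(i) One has $A(I-S)=S$. For all $v\in\mathbb R^n$ and all $J$,*

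$$\min_{g\in V_J}\sum_{j\notin J}(g(x_j)-v_j)^2\le d_A(v,J)^2. \tag{3.1}$$

*(ii) One has $S_{jj}=0$ and $S_{ji}=w_i^{(j)}(x_j)$ for $i\ne j$. Consequently, (2.3) holds.*

*(iii) Let $A'$ be $A$ without its $j$th row and column, and let $D_j=\operatorname{diag}(S_{ij}S_{ji})_{i\ne j}$. Then $D_j\ge0$ and $A^{(j)}=A'(I-D_j)-D_j$.*

*Proof.* Since $A+I=(I-S)^{-1}$, we have $A(I-S)=S$. If $c$ is supported on $J$ and $j\notin J$, then $(Ac)_j$ is the value at $x_j$ of $\sum_{i\in J}c_iG_{ii}K_{x_i}\in V_J$. This gives (3.1).

For $k\ne j$, the $(j,k)$ entry of $G(\mathbf K+\lambda I)=I$, divided by $G_{jj}$, reads

$$\sum_{i\ne j}S_{ji}(\mathbf K+\lambda I)_{ik}=K(x_j,x_k).$$

These equations determine the weights $w_i^{(j)}(x_j)$. Since $x_j$ is independent of the other points, $Eu_j^2=\mathcal B_{n-1}$ and $E\sum_iS_{ji}^2=\mathcal V_{n-1}$.

The Schur complement formula gives $G^{(j)}_{ii}=G_{ii}-G_{ij}^2/G_{jj}=G_{ii}(1-S_{ij}S_{ji})$. Hence $A^{(j)}+I=(A'+I)(I-D_j)$, which proves (iii). □

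For the sample error, we quote [19, Theorems 9.4, 9.5, and 11.4]. Here $\mathcal N_1$ denotes the supremum of the empirical $\ell_1$ covering numbers.

**Lemma 3.2.** *Let $M=1$, let $\mathcal F$ be a class of functions into $[-1,1]$, and let $\mathbf z$ be a sample of size $m$. For $\alpha,\alpha'>0$ and $0<\eta\le1/2$, the probability that some $f\in\mathcal F$ satisfies*

$$(1-\eta)\|f-f_\rho\|_\rho^2\ge\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho)+\eta(\alpha+\alpha')$$

*is at most*

$$14\,\mathcal N_1\Big(\mathcal F,\frac{\alpha'\eta}{20}\Big)\exp\Big(-\frac{\eta^2(1-\eta)\alpha m}{214(1+\eta)}\Big).$$

*If $V$ is a linear space of dimension at most $k$ and $0<r<1/2$, then $\mathcal N_1(\pi(V),r)\le3\big(\frac{4e}r\log\frac{6e}r\big)^{k+2}$.*

**Proposition 3.3.** *There is an absolute constant $C_1$ such that, for $0<\eta\le1/2$ and $0<\delta<1$, with confidence $1-\delta$, every $J$ satisfies*

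$$(1-\eta)\|\pi(f_J)-f_\rho\|_\rho^2\le\mathcal E_{\mathbf z}(J)-\mathcal E_{\mathbf z}(f_\rho)+\frac{C_1M^2}{\eta n}\Big((|J|+1)\log(2n)+\log\frac1\delta\Big). \tag{3.2}$$

*Proof.* Rescale so that $M=1$. The case $|J|=n$ is trivial. Fix $J$ with $|J|=k<n$ and condition on its centers. Then $V_J$ is fixed and the other $m=n-k$ observations form an independent sample. For an absolute constant $c_1$, we have $\mathcal N_1(\pi(V_J),1/(20n))\le(2n)^{c_1(k+1)}$.

Apply Lemma 3.2 with

$$\alpha'=\frac1{\eta n},\qquad \alpha=\frac{642\,\omega}{\eta^2m},\qquad \omega=(c_1+6)(k+1)\log(2n)+\log\frac1\delta.$$

Outside an event of probability at most $14(2n)^{-6(k+1)}\delta$,

$$(1-\eta)m\|\pi(f_J)-f_\rho\|_\rho^2\le\sum_{j\notin J}\big[(\pi(f_J)(x_j)-y_j)^2-(f_\rho(x_j)-y_j)^2\big]+\frac{642\,\omega}\eta+1.$$

There are at most $n^k$ sets of size $k$, so these probabilities sum to less than $\delta$. Projection does not increase a residual. By (3.1), the sum on the right is therefore at most $n\mathcal E_{\mathbf z}(J)-n\mathcal E_{\mathbf z}(f_\rho)+4k$. Replacing $m$ by $n$ on the left costs at most another $4k$. □

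The hypothesis error rests on the next lemma. Part (i) is known [8, 16], and part (iii) is in the spirit of [15]. We include the short proofs.

**Lemma 3.4.** *Let $J$ have distribution $P_{T,\beta}$. Put $m_\beta=E|J|$ and $F(v)=\min_c\{\|v-Tc\|^2+\|c\|^2/\beta\}$.*

*(i) One has $E\,d_T(v,J)^2=F(v)$.*

*(ii) For every $n\times n$ matrix $Z$, one has $m_\beta\le\beta\|T-TZ\|_F^2+\|Z\|_F^2$.*

*(iii) If $2m_\beta<t\le\operatorname{rank}T$, then $\sum_{|L|=t}\Delta_T(L)d_T(v,L)^2\le F(v)\sum_{|L|=t}\Delta_T(L)$.*

*Proof.* We may work in the span of $v$ and the columns of $T$. Let $\mu=(\mu_l)$ be the eigenvalues of $TT^*$, and let $v_l$ be the coordinates of $v$ in an orthonormal eigenbasis. Minimizing the quadratic gives $F(v)=\sum_lv_l^2/(1+\beta\mu_l)$. Expansion in principal minors gives

$$\sum_L\beta^{|L|}\Delta_T(L)=\prod_l(1+\beta\mu_l). \tag{3.3}$$

Appending $v$ to the columns in $L$ multiplies their Gram determinant by $d_T(v,L)^2$. The same expansion for $[\sqrt\beta T,v]$ therefore yields

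$$\begin{aligned}\sum_L\beta^{|L|}\Delta_T(L)d_T(v,L)^2&=\det(I+\beta TT^*+vv^*)-\det(I+\beta TT^*)\\&=\sum_lv_l^2\prod_{k\ne l}(1+\beta\mu_k).\end{aligned} \tag{3.4}$$

Dividing by (3.3) proves (i).

Let $T_i$ be the $i$th column of $T$. Logarithmic differentiation of (3.3) gives

$$m_\beta=\sum_l\frac{\beta\mu_l}{1+\beta\mu_l}=\beta\sum_{i=1}^nF(T_i).$$

Taking for $c$ in $F(T_i)$ the $i$th column of $Z$ proves (ii).

For (iii), fix $l$ and let $\nu$ be $\mu$ with its $l$th entry deleted. We claim that $e_{t-1}(\nu)\ge\beta e_t(\nu)$. Otherwise $e_t(\nu)>0$, and, writing $\nu_{-k}$ for $\nu$ without its $k$th entry,

$$t\,e_t(\nu)=\sum_k\nu_ke_{t-1}(\nu_{-k})\le e_t(\nu)\sum_k\min\{1,\beta\nu_k\}\le2m_\beta\,e_t(\nu),$$

which contradicts $t>2m_\beta$. Hence

$$e_t(\mu)=e_t(\nu)+\mu_le_{t-1}(\nu)\ge(1+\beta\mu_l)e_t(\nu).$$

Comparing the coefficients of $\beta^t$ in (3.3) and (3.4) finishes the proof. □

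Now take $T=A$, $Z=S$, and $c=u$. By Lemma 3.1, $A-AS=S$ and $Au=S\mathbf f$. Therefore

$$m_\beta\le(1+\beta)s,\qquad F(v)\le\|v-S\mathbf f\|^2+\frac{\|u\|^2}\beta. \tag{3.5}$$

**Proposition 3.5.** *For every sample and every integer $t>2s$,*

$$\mathcal E_{\mathbf z}(\hat J)-\frac1n\|\mathbf y-S\mathbf f\|^2\le\frac{2s}{t-2s}\,b. \tag{3.6}$$

*Proof.* Let $|J|<t'$ and $\Phi(J)<\infty$. Each completion of $J$ contains exactly $t'-|J|$ further indices. So $\Phi(J)$ is a convex combination of the finite values $\Phi(J\cup\{i\})$. By induction, $\Delta_A(\hat J)>0$ and $\mathcal E_{\mathbf z}(\hat J)=\Phi(\hat J)\le\Phi(\emptyset)$.

If $t\ge\operatorname{rank}A$, the selected columns span the range of $A$. This range contains $S\mathbf f$, and (3.6) follows. Otherwise $s>0$. For $0<\beta<t/(2s)-1$, Lemma 3.4(iii) and (3.5) give $\Phi(\emptyset)\le\|\mathbf y-S\mathbf f\|^2/n+b/\beta$. Let $\beta$ increase to $t/(2s)-1$. □

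*Proof of Theorem 2.1.* Put $\eta=\varepsilon/3$. The last term of (2.4) equals $b+\frac2n\langle u,\mathbf y-\mathbf f\rangle$, and $u$ depends only on the inputs. By Hoeffding's inequality, with confidence $1-\delta/2$ this term is at most

$$b+\frac{2M\|u\|}n\sqrt{2\log\frac2\delta}\le(1+\eta)b+\frac{2M^2}{\eta n}\log\frac2\delta.$$

Combine this with Proposition 3.5 and with Proposition 3.3 at level $\delta/2$. Since $|\hat J|+1\le2t$ and $(1+\eta)/(1-\eta)\le1+\varepsilon$, we obtain (2.5). □

To remove the logarithm, we replace uniform convergence by a leave-one-out argument. In the next two propositions and the proof of Theorem 2.2, the sample has $n+1$ points, and $A,S,s,\mathbf f,u$ refer to this enlarged sample. Put $P=P_{A,\beta}$ and $P_j=P_{A^{(j)},\beta}$, both viewed as distributions on subsets of $\{1,\dots,n+1\}$. The total variation distance $d_{TV}$ is half the $\ell_1$ distance.

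**Proposition 3.6.** *For every sample,*

$$\sum_{j=1}^{n+1}d_{TV}(P,P_j)\le\frac{13}4(1+\beta)s. \tag{3.7}$$

*Proof.* For a square matrix $B$, let $\psi(B)$ be the vector of all minors $\det B_{L,J}$ with $|L|=|J|$, including the empty minor $1$. Let $Q_B$ be the distribution on pairs $(L,J)$ proportional to the squared minors. By the Cauchy–Binet formula, the column set $J$ under $Q_{\sqrt\beta B}$ has distribution $P_{B,\beta}$. It is therefore enough to compare $Q_{\sqrt\beta A}$ with $Q_{\sqrt\beta A^{(j)}}$.

For unit vectors $\xi,\zeta$, the Cauchy–Schwarz inequality gives

$$\tfrac12\sum_k|\xi_k^2-\zeta_k^2|\le\tfrac12\|\xi-\zeta\|\,\|\xi+\zeta\|=\sqrt{1-\langle\xi,\zeta\rangle^2}.$$

The right side is the distance from $\xi$ to the line spanned by $\zeta$. Hence, for matrices of equal size,

$$d_{TV}(Q_B,Q_{B'})\le\frac{\|\psi(B)-\psi(B')\|}{\|\psi(B)\|}. \tag{3.8}$$

Consider three operations on $B$.

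1. Deleting row and column $j$ conditions $Q_B$ on $j\notin L\cup J$. The distribution moves by exactly $Q_B(j\in L\cup J)$.
2. Multiplying one column by $1-h$ multiplies each minor by $1$ or by $1-h$. By (3.8), the distribution moves by at most $|h|$.
3. Adding $h$ to the entry $(i,i)$ changes only the minors with $i\in L\cap J$, each by $\pm h\det B_{L\setminus\{i\},J\setminus\{i\}}$. Distinct pairs give distinct coordinates of $\psi(B)$ here. By (3.8), the distribution again moves by at most $|h|$.

Lemma 3.1(iii) shows how to pass from $\sqrt\beta A$ to $\sqrt\beta A^{(j)}$. First apply operation 1. Then, for each $i\ne j$, apply operation 2 with $h=S_{ij}S_{ji}$, followed by operation 3 with $h=-\sqrt\beta S_{ij}S_{ji}$. Thus

$$d_{TV}(P,P_j)\le Q_{\sqrt\beta A}(j\in L\cup J)+(1+\sqrt\beta)\sum_{i\ne j}S_{ij}S_{ji}.$$

Sum over $j$. Since $|L|=|J|$, the first terms contribute at most $2m_\beta\le2(1+\beta)s$. Finally, $\sum_{i,j}S_{ij}S_{ji}\le s$ and $1+\sqrt\beta\le\frac54(1+\beta)$. □

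For $j\notin J$, define

$$\ell_j(J)=E\Big[\big(\pi(f_J^{(j)})(x_j)-f_\rho(x_j)\big)^2\,\Big|\,x_1,\dots,x_{n+1}\Big],$$

and put $\ell_j(J)=0$ for $j\in J$. Then $0\le\ell_j\le4M^2$. The next estimate adapts the analysis of truncated least squares by Mourtada, Vaškevičius, and Zhivotovskiy [20], which builds on [21].

**Proposition 3.7.** *For every $J$, one has $\sum_j\ell_j(J)\le d_A(\mathbf f,J)^2+9M^2|J|$.*

*Proof.* In this proof all vectors are restricted to the indices outside $J$. Let $H$ be the orthogonal projection onto $\{(g(x_k))_{k\notin J}:g\in V_J\}$, and put $h_j=H_{jj}\in[0,1]$. Then $\sum_jh_j\le|J|$ and $\sum_kH_{jk}^2=h_j$.

Fix $j\notin J$ and put $g=f_J^{(j)}$. If $y_j$ is replaced by $g(x_j)$, then $g$ is a least squares solution on all indices outside $J$. So $(1-h_j)g(x_j)=\sum_{k\ne j}H_{jk}y_k$. For $r_j=g(x_j)-f_\rho(x_j)$, this means

$$(1-h_j)r_j=(H\mathbf f-\mathbf f)_j+\sum_{k\ne j}H_{jk}(y_k-f_\rho(x_k)).$$

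The conditional second moment of the right side is at most $(H\mathbf f-\mathbf f)_j^2+M^2h_j$. A minimum is at most any convex combination, so

$$(\pi(g)(x_j)-f_\rho(x_j))^2\le\min\{r_j^2,4M^2\}\le(1-h_j)^2r_j^2+8M^2h_j.$$

Hence $\ell_j(J)\le(H\mathbf f-\mathbf f)_j^2+9M^2h_j$. Sum over $j\notin J$ and apply (3.1). □

*Proof of Theorem 2.2.* Each deleted sample has size $n$ and is independent of the deleted point, and the selection does not use the outputs. Therefore

$$E\|\pi(\tilde f_\beta)-f_\rho\|_\rho^2=\frac1{n+1}E\sum_jE_{P_j}\ell_j.$$

By Propositions 3.6 and 3.7, Lemma 3.4(i), and (3.5),

$$\begin{aligned}\sum_jE_{P_j}\ell_j&\le E_P\sum_j\ell_j+4M^2\sum_jd_{TV}(P,P_j)\\&\le F(\mathbf f)+9M^2m_\beta+13(1+\beta)M^2s\\&\le\Big(1+\frac1\beta\Big)\|u\|^2+22(1+\beta)M^2s.\end{aligned}$$

For $n+1$ points, (2.3) reads $E\|u\|^2=(n+1)\mathcal B_n$ and $Es=(n+1)\mathcal V_n$. This proves (2.6).

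The first bound in (2.7) follows from (3.5) and (2.3) for the original sample. For the second, use $|J|\le n+1$ to get

$$\frac1{n+1}\sum_jE_{P_j}|J|\le m_\beta+\sum_jd_{TV}(P,P_j)\le5(1+\beta)s,$$

and take expectations. □

*Proof of Theorem 2.3.* We return to a sample of size $n$. Since $\Gamma(I-S)=G$, the columns of $T(I-S)$ are the functions $\sqrt n\,w_i$. Lemma 3.4(ii) with $Z=S$ gives $m_\beta\le\beta n\sum_i\|w_i\|_\rho^2+s$, and the bound on $E|J|$ follows.

Put $\bar f=\sum_if_\rho(x_i)w_i=T(u/\sqrt n)$. By Lemma 3.4(i), $E\|\Pi_J\bar f-\bar f\|_\rho^2\le\mathcal B_{n-1}/\beta$. Now write

$$\Pi_Jf_{\mathbf z,\lambda}-f_\rho=\big\{(\bar f-f_\rho)+\Pi_J(f_{\mathbf z,\lambda}-\bar f)\big\}+(\Pi_J\bar f-\bar f).$$

Given the inputs and $J$, the function $f_{\mathbf z,\lambda}-\bar f$ has mean zero. Since $\Pi_J$ is a contraction, the term in braces has mean square norm at most $\mathcal R_n$. Minkowski's inequality gives (2.9). □

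## 4. Proofs of Propositions 2.4 and 2.5 and Corollary 2.6

*Proof of Proposition 2.4.* An expansion vanishes away from its centers, and so does its image under $\pi$. If the point $x$ is observed $n_x$ times, then $w_i=K_{x_i}/(n_{x_i}+\lambda)$.

(a) Let $\rho_{\mathcal X}$ be uniform on $k$ points, and let $y\equiv M$. The lower bound is immediate. For any one of these points, $\mathcal V_n\le E[2/(n_x+1)]\le2k/n$. As $\lambda\to0$, $\mathcal B_n$ tends to $M^2(1-1/k)^n<M^2k/n$.

(b) Let $|\mathcal X|=N$, and let $U$ be a uniformly random subset of size $k$. Give each point of $U$ mass $1/n$ and output $M$. Spread the remaining mass uniformly over the other points, with outputs $\pm M$ equally likely. Below, $o(1)$ refers to $N\to\infty$. The quantities $\mathcal V_n$ and $\mathcal R_n$ do not depend on $U$, and

$$\mathcal V_n\le\frac kn+o(1),\qquad \lim_{\lambda\to0}\mathcal R_n=\frac{M^2k}n\Big(1-\frac1n\Big)^n+o(1).$$

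Let $U'$ consist of the points of $U$ observed at most once. Then $E|U'|\ge k(1-1/n)^n+k/e$.

Let $R$ be the number of points of $\mathcal X$ observed exactly once and with output $M$. Each observation falls outside $U$ and has output $M$ with probability at least $1/4$. Repetitions outside $U$ have probability $o(1)$. Hoeffding's inequality thus gives $\operatorname{Prob}(R<n/8)\le e^{-n/32}+o(1)$.

The conditional distribution of $U$ given $\mathbf z$ is invariant under permutations of these $R$ points, and under permutations of the unobserved points. A point of the first kind therefore belongs to $U$ with conditional probability at most $k/R$. For a point of the second kind, this probability is at most $k/(N-n)$. The expected number of centers in $U'$ is consequently at most

$$k\Big(\frac8n\cdot\frac n{80}+e^{-4}+o(1)\Big).$$

Every other point of $U'$ contributes $M^2/n$ to the excess error. Since $1/e-1/10-e^{-4}>0.24$, the claim holds on average over $U$ when $N$ is large, and hence for some $U$. □

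*Proof of Proposition 2.5.* Put $\alpha=n^{-\theta}$. As $N\to\infty$, the sample points and the test point are distinct with probability tending to one. On this event all weights equal $\alpha/(\alpha n+1+\lambda)$. The weights are always bounded independently of $N$, because $\lambda>0$. In the limit,

$$\mathcal B_n\le\frac{4M^2}{(\alpha n)^2},\qquad \mathcal V_n\le\frac1n\le\frac1{(\alpha n)^2},\qquad n\mathcal V_{n-1}\le1.$$

Theorem 2.2 gives the first assertion.

For the second, we may assume $m\ge1$. By symmetry and strict convexity, the Nyström coefficients are all equal. If the estimator has value $v$ away from its centers, it has value $v(1+1/(\alpha m))$ at them. The penalty only shrinks $v$ toward zero, so

$$0\le\frac vM\le\frac{n+1/\alpha}{n+2/\alpha+1/(\alpha^2m)}.$$

Since $1/\alpha\le n$, it follows that $1-v/M\ge(1+2\alpha^2mn)^{-1}$. □

*Proof of Corollary 2.6.* Take a sample of size $m=n+1$ and put $H=\mathbf KG=I-\lambda G$. Since $G_{jj}\ge1/(\kappa^2+\lambda)$ and $\lambda\ge\kappa^2$, we have $H_{jj}\le1/2$. Moreover, $S_{ji}=H_{ji}/(1-H_{jj})$ for $i\ne j$, and $u_j=((I-H)\mathbf f)_j/(1-H_{jj})$. Thus $s\le4\operatorname{tr}H^2$ and

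$$\|u\|^2\le4\,\mathbf f^T(I-H)\mathbf f=4\min_{g\in\mathcal H_K}\Big\{\sum_{j=1}^m(g(x_j)-f_\rho(x_j))^2+\lambda\|g\|_K^2\Big\}.$$

Taking expectations gives $\mathcal B_n\le4c(\lambda/m)^a=O(n^{-a/q})$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathbf K/m$. In the empirical $\ell_2$ metric, the unit ball of $\mathcal H_K$ is an ellipsoid with semiaxes $\sqrt{\mu_l}$. If $\mu_l>0$, a volume comparison gives $\mathcal N_2(\sqrt{\mu_l}/2)\ge2^l$. Hence $\mu_l=O(l^{-2/p})$, uniformly over samples, and

$$\operatorname{tr}H^2\le\sum_l\min\{1,m\mu_l/\lambda\}^2=O\big((m/\lambda)^{p/2}\big).$$

So $m\mathcal V_n=O(n^{p/(2q)})$. Because $a+p/2\le q$, Theorem 2.2 yields (2.11). □
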